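\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cI}{\mathcal I}
\newcommand{\pa}{\mathsf{pa}}
\newcommand{\core}{\mathsf{core}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Intervention Target Estimation in Linear Models\\
in Time Exponential Only in the Number of Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The problem studied here is to locate the $k$ unknown targets of a soft intervention in a linear structural equation model on $p$ variables, using one observational and one interventional dataset. Both noise variances and edge weights may change. The algorithm of Var\i c\i, Shanmugam, Sattigeri and Tajer enumerates all subsets of certain classes of nodes, and it can require $2^p$ precision differences even when $k=2$. We give an algorithm that is consistent under a weakening of their faithfulness assumption. For almost every choice of the interventional noise variances it computes at most $4^k$ precision differences, whatever the graph and its degrees, and runs in time $O(4^kp^3)$. For exceptional parameters it remains correct, at an extra cost of $O(p^q)$, where $q\le k$ counts the targets at which an explicit linear dependence occurs. The exponential time hypothesis and its randomized version imply that neither exponent can be improved by more than a constant factor. We also recover the interventional Markov equivalence class and prove a finite-sample guarantee that needs no irrepresentability condition.
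\end{abstract}

\section{Introduction}

A causal model on a directed acyclic graph (DAG) assigns one mechanism to each variable, and a soft intervention alters some of these mechanisms. The altered variables, called targets, are often unknown. Finding them is the goal when one traces a fault in a large system or the action of a drug. It is also a step toward using interventional data to refine the Markov equivalence class (MEC) of the DAG.

For linear structural equation models (SEMs), Var\i c\i{} et al.~\cite{cite} showed that the targets can be found without learning the DAG. Their algorithm, CITE, first isolates the targets and their parents. It divides these nodes into classes $\mathcal A_\ell$, and computes a difference of precision matrices for every subset of every class. Its cost is therefore exponential in $\max_\ell|\mathcal A_\ell|$. This quantity is not controlled by the size of the intervention: two targets can place all $p$ nodes in one class.

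We show that the size of the intervention is enough to control the cost. The proof combines two facts. First, given a list of candidate targets, a dynamic program over the subsets of the list produces a set of nodes whose causally last member is a target missing from the list. Second, the row of this target in the difference of the \emph{covariance} matrices is generically independent of the earlier rows. We cannot recognize this target, but we can add to the list any node whose row is independent of the other remaining rows. Each addition lowers a rank that starts at no more than $2k$, so the list is complete after at most $2k$ additions.

The contributions are the following.
\begin{itemize}
\item We recover the targets with at most $4^k$ precision differences for almost all interventional variances, and with $O(4^kp^q)$ in general (Theorem~\ref{thm:main}). Generically, $O(\log p)$ targets are thus found in polynomial time on every DAG. Applied within one class of CITE, the method generically lowers the exponent from $|\mathcal A_\ell|$ to at most twice the number of targets in the class, and does not raise it (Corollary~\ref{cor:block}).
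\item The same computations give the non-intervened parents of the targets, and hence the interventional MEC (Theorem~\ref{thm:parents}). A sample version has a sample size linear in the number of targets and their parents, and logarithmic in $p$ (Theorem~\ref{thm:sample}).
\item We prove conditional lower bounds that match both exponents up to constant factors (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related work}

\textbf{Methods based on precision differences:} The closest work is \cite{cite}, whose model we adopt and whose consistency theorem we improve. Its extension to latent variables \cite{prediter} also searches over subsets of the affected nodes. Changes in edge weights are estimated directly in \cite{dci,ghoshal,bystrova}. Deleting the zero rows of a precision difference and recomputing it on fewer nodes is an idea from \cite{ghoshal}, where the noise variances are invariant. The observation that one target changes the precision matrix by rank at most two is used in \cite{disent}.

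\textbf{Learning with unknown targets:} Targets can be learned together with the graph by dynamic programming over all nodes \cite{eaton}, independence and invariance tests \cite{jaber}, greedy search \cite{utigsp,gnies}, or integer programming for hard interventions \cite{xu}. Efficient methods exist under other models. The method of \cite{lit} needs polynomially many tests, but it keeps the structural functions fixed and needs more environments than targets or further assumptions on the noise. The method of \cite{iscan} relies on nonlinear mechanisms. For mean shifts, \cite{li} treats a single target, and \cite{guo} treats several by comparing candidate DAGs or parent sets within the MEC. We know of no earlier algorithm for the model of \cite{cite} with running time $f(k)\,p^{O(1)}$ on arbitrary DAGs, even for generic parameters.

\textbf{Computational limits:} Gu et al.~\cite{gu} proved that finding an invariant set of predictors from two environments is NP-hard. Our lower bounds concern target recovery under a faithfulness promise, and they quantify the dependence on the number of targets.

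\section{Problem definition}

For $e\in\{1,2\}$, consider the linear SEM
\begin{equation}
X=(B^{(e)})^\top X+\epsilon^{(e)} ,
\end{equation}
whose noise terms are centered and uncorrelated, with variances $\omega^{(e)}_j>0$. The two models share a causal order. For the analysis we number the nodes $[p]=\{1,\dots,p\}$ in any such order; the algorithm does not know it. Let $\pa(i)$ be the set of nodes $j$ with $B^{(e)}_{ji}\ne0$ for at least one $e$. Ancestors refer to these parent sets.

\noindent\textbf{Soft intervention model.} The target set is $\cI\triangleq\{i:\omega^{(1)}_i\ne\omega^{(2)}_i\}$. The incoming weights of a target may change freely, and those of every other node are unchanged. Let $k\triangleq|\cI|\ge1$, and let $k_w$ be the number of targets whose weights change. Set
\[
S_\Delta\triangleq\cI\cup\bigcup_{i\in\cI}\pa(i),\qquad p_\Delta\triangleq|S_\Delta| .
\]

Let $\Sigma^{(e)}$ be the covariance matrices. For $S\subseteq[p]$, define
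\[
\Theta^{(e)}_S\triangleq(\Sigma^{(e)}_{S,S})^{-1},\qquad \Delta_S\triangleq\Theta^{(1)}_S-\Theta^{(2)}_S ,
\]
padded with zeros to size $p\times p$ when convenient. Write $\Delta\triangleq\Delta_{[p]}$ and $r\triangleq\rank\Delta$. The task is to compute $\cI$ and the sets $\pa(i)\setminus\cI$, $i\in\cI$, from $\Sigma^{(1)}$ and $\Sigma^{(2)}$ or from samples.

\noindent\textbf{Degenerate targets.} Let $D\triangleq[\Sigma^{(2)}-\Sigma^{(1)}]_{S_\Delta,S_\Delta}$. For $i\in\cI$, let $\gamma_i$ be the Euclidean distance from row $i$ of $D$ to the span of the rows $j<i$. We call $i$ \emph{degenerate} if $\gamma_i=0$, and let $q$ be the number of degenerate targets. Degeneracy will affect only the running time. None of $k$, $r$ and $q$ is given to the algorithm.

\section{Algorithm and main results}

The algorithm maintains a list $K$ of candidate targets. Step~1 finds the nodes that the list leaves unexplained, Step~2 extends the list, and Step~3 removes the false candidates.

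\noindent\textbf{Precision difference estimation (PDE).} A PDE call on a set $Q$ returns $\Delta_Q$. With population covariances it amounts to two matrix inversions. We write $\core(Q)$ for the set of indices of the nonzero rows of $\Delta_Q$.

\noindent\textbf{Step 1: Computing residual sets.} Put $Q(\emptyset)\triangleq[p]$, and define recursively
\begin{equation}\label{eq:rec}
R(T)\triangleq\core(Q(T)),\qquad
Q(T)\triangleq\Big(\bigcap_{c\in T}R(T\setminus\{c\})\Big)\setminus T\quad\text{for }T\neq\emptyset .
\end{equation}
As in the Held--Karp recursion \cite{hk}, one table entry accounts for all orders in which $T$ could be deleted. The table of all $R(T)$ with $T\subseteq K$ costs $2^{|K|}$ PDE calls. We will see that $R(\emptyset)=S_\Delta$, so the matrix $D$ is available after the first call.

\noindent\textbf{Step 2: Adding a pivot.} A node $c\in R$ is a \emph{pivot} of $R\subseteq S_\Delta$ if row $c$ of $D$ is outside the span of the rows indexed by $R\setminus\{c\}$. One Gaussian elimination finds all pivots. While $R(K)$ has a pivot, we add an arbitrary one to $K$ and extend the table.

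\noindent\textbf{Step 3: Reading off the targets.} If $R(K)=\emptyset$, we output
\begin{equation}\label{eq:out}
\hat\cI\triangleq\{c\in K:R(K\setminus\{c\})\neq\emptyset\},\qquad
\hat P_i\triangleq\{j\notin\hat\cI:[\Delta_{Q(T)}]_{ij}\ne0\text{ for all }T\subseteq\hat\cI\setminus\{i\}\} .
\end{equation}
If $R(K)$ is nonempty but has no pivot, we restart from another initial list, called a seed.

\begin{algorithm}[h]
\caption{Target estimation by pivoting}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\Sigma^{(1)}$ and $\Sigma^{(2)}$
\State Compute $R(\emptyset)$ and $D$
\For{each seed $K_0\subseteq R(\emptyset)$, in order of increasing size}
\State $K\gets K_0$; compute $R(T)$ for all $T\subseteq K$
\While{$R(K)$ has a pivot $c$}
\State $K\gets K\cup\{c\}$; compute $R(T)$ for the new subsets $T\subseteq K$
\EndWhile
\State \textbf{if} $R(K)=\emptyset$ \textbf{then return} $\hat\cI$ and $(\hat P_i)_{i\in\hat\cI}$ from \eqref{eq:out}
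\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Example 1.} Take the edges $1\to j\to p$ for all $1<j<p$, the targets $\cI=\{1,p\}$, and generic parameters. Then $S_\Delta=[p]$, and every non-target has an intervened ancestor. CITE forms a single class and processes its $2^p$ subsets. Here $k=2$ and $k_w\le1$, so by Theorem~\ref{thm:main} below, Algorithm~\ref{alg} makes at most $8$ PDE calls for every $p$.

\subsection{Consistency of $\cI$ recovery}

\begin{assumption}[Weak $\cI$-faithfulness]\label{as:1}
For every $i\in\cI$ and every $S\ni i$:
\begin{enumerate}
\item[(a)] $[\Delta_S]_{ii}\neq0$;
\item[(b)] if $\pa(i)\subseteq S$, then $[\Delta_S]_{ij}\ne0$ for all $j\in\pa(i)\setminus\cI$.
\end{enumerate}
\end{assumption}

This follows from the $\cI$-faithfulness assumption of \cite{cite}. As recorded in Proposition~1 there, that assumption gives (a), and gives $[\Delta_S]_{ij}\ne0$ whenever $j\to i$ has nonzero weight in either SEM restricted to $S$. When $\pa(i)\subseteq S$, restriction leaves the equation of $i$ unchanged, which yields (b).

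Write the targets as $i_1<\dots<i_k$, and set $i_{k+1}\triangleq p+1$. Let $w^{(e)}_j$ be column $j$ of $I-B^{(e)}$. For $0\le t\le k$, define
\[
F_t\triangleq\bigcup_{u\le t}\big(\{i_u\}\cup\pa(i_u)\big),\qquad
T_t\triangleq\{i_{t+1},\dots,i_k\},\qquad
E_t\triangleq\sum_{i\in\cI\setminus T_t}\bigg(\frac{w_i^{(1)}w_i^{(1)\top}}{\omega_i^{(1)}}-\frac{w_i^{(2)}w_i^{(2)\top}}{\omega_i^{(2)}}\bigg).
\]
The matrix $E_t$ vanishes outside $F_t\times F_t$. Also $F_0=\emptyset$, $F_k=S_\Delta$, and $F_t\subseteq[i_t]$ for $t\geq1$.

\begin{lemma}\label{lem:marg}
If $F_t\subseteq Q\subseteq[i_{t+1}-1]$, then $\Delta_Q=E_t$. Moreover, $\rank D=r\le k+k_w$.
\end{lemma}

The next proposition is the main property of the recursion. It holds even when $T$ contains false candidates.

\begin{proposition}\label{prop:sieve}
Under Assumption~\ref{as:1}, $R(T_t)=F_t$ and $\Delta_{Q(T_t)}=E_t$ for $0\le t\le k$. For every $T\subseteq[p]$:
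\begin{enumerate}
\item if $\cI\subseteq T$, then $R(T)=\emptyset$;
\item otherwise, the last target outside $T$ belongs to $R(T)$ and is its last element.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:gen}
A target whose weights do not change is not degenerate. For any target $i$, with all other parameters fixed, at most one value of $\omega_i^{(2)}$ makes $i$ degenerate. Hence, for all weights and all observational variances, $q=0$ for Lebesgue-almost every $(\omega_i^{(2)})_{i\in\cI}$.
\end{proposition}

\begin{theorem}[Consistency and complexity]\label{thm:main}
Under Assumption~\ref{as:1}, Algorithm~\ref{alg} returns $\hat\cI=\cI$ from the population covariances. It makes at most
\[
2^r\sum_{\ell=0}^q\binom{p_\Delta}{\ell}2^\ell\;\le\;8\cdot2^r p_\Delta^{\,q}
\]
PDE calls and $O(p^3+2^rp_\Delta^{\,q+3})$ arithmetic operations. In particular, when $q=0$, as is the case for almost all interventional variances, it makes at most $2^{k+k_w}\le4^k$ PDE calls and $O(4^kp^3)$ operations.
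\end{theorem}

When there are many targets but all classes are small, the decomposition of CITE is valuable, and it can be combined with Algorithm~\ref{alg}. Call a subset of $S_\Delta$ \emph{closed} if it contains every ancestor in $S_\Delta$ of each of its members. CITE processes a class $\mathcal A$ given a set $\mathcal M$ of earlier nodes with $2^{|\mathcal A|}$ calls, and its analysis relies on $\mathcal M$ and $\mathcal M\cup\mathcal A$ being closed.

\begin{corollary}\label{cor:block}
Let Assumption~\ref{as:1} hold, and let $\mathcal M,\mathcal A\subseteq S_\Delta$ be disjoint sets with $\mathcal M$ and $\mathcal M\cup\mathcal A$ closed. On the partial covariances of $X_{\mathcal A}$ given $X_{\mathcal M}$, Algorithm~\ref{alg} returns $\cI\cap\mathcal A$. Outside a null set of interventional variances, it makes at most $2^{\min\{|\mathcal A|,\,2|\cI\cap\mathcal A|\}}$ PDE calls.
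\end{corollary}

\subsection{$\cI$-Markov equivalence}

Recovering parents requires that an edge into a target stay visible when other parents are marginalized.

\begin{assumption}\label{as:2}
For all $i\in\cI$, $j\in\pa(i)\setminus\cI$ and $S\supseteq\{i,j\}$, we have $[\Delta_S]_{ij}\ne0$.
\end{assumption}

This follows from the assumption of \cite{cite} if, in each model, adjacent nodes have no vanishing partial correlation, since the restricted weight of an edge is then nonzero. The latter condition is part of the usual faithfulness assumption under which the MEC is learned.

\begin{theorem}[$\cI$-MEC]\label{thm:parents}
Under Assumptions~\ref{as:1} and~\ref{as:2}, Algorithm~\ref{alg} returns $\hat P_i=\pa(i)\setminus\cI$ for all $i\in\cI$, within the cost of Theorem~\ref{thm:main}. If the intervention creates no new edges, this output and the observational MEC determine the interventional MEC.
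\end{theorem}

\begin{remark}
For any graphs and targets, both assumptions hold for almost all parameters. Each entry they name is a rational function of the parameters. A diagonal entry is nonzero when all weights vanish, and the entry $(i,j)$ is nonzero when the only nonzero weight is one $B^{(e)}_{ji}$.
\end{remark}

\begin{remark}
Assumption~\ref{as:1} alone does not identify the parents. Take $1\to3\leftarrow2$ with $\cI=\{2,3\}$ and generic parameters. Regressing in the order $1,3,2$ gives another pair of SEMs with the same covariances and targets. It satisfies Assumption~\ref{as:1}, because generically $\Delta_{12}\ne0$ and $[\Delta_S]_{13}\neq0$ for $S\supseteq\{1,3\}$. In this pair, node $1$ is a parent of node $2$.
\end{remark}

\subsection{Sample complexity}

Suppose the noise is Gaussian, and let $\hat\Sigma^{(e)}$ be the empirical second-moment matrix of $n$ independent samples from model $e$. The sample version of Algorithm~\ref{alg} has parameters $\kappa\ge1$ and $\varepsilon,\gamma,\delta\in(0,1)$, and makes three changes. Below, $e_l$ is a standard basis vector, and $C_0$ and $C$ are sufficiently large absolute constants.

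\noindent\textbf{Screening.} Set $\lambda_0\triangleq C_0\kappa^3\sqrt{\log(2p/\delta)/n}$. For each $l\in[p]$, solve the following linear program, a form of the Dantzig selector \cite{dantzig}:
\[
\hat h_l\in\arg\min\big\{\|h\|_1:\ \|\hat\Sigma^{(1)}(h+e_l)-\hat\Sigma^{(2)}e_l\|_\infty\le\lambda_0\big\}.
\]
Start the recursion from $Q(\emptyset)\triangleq\{j:\max_l|(\hat h_l)_j|>\varepsilon/(2\kappa)\}$.

\noindent\textbf{PDE.} Use $(\hat\Sigma^{(1)}_{Q,Q})^{-1}-(\hat\Sigma^{(2)}_{Q,Q})^{-1}$, with entries of modulus at most $\varepsilon/2$ set to zero.

\noindent\textbf{Pivots.} Set $\lambda\triangleq\gamma^2/(4\kappa)$. Obtain $\hat D$ from the block of $\hat\Sigma^{(2)}-\hat\Sigma^{(1)}$ on $R(\emptyset)$ by setting its eigenvalues of modulus at most $\lambda/2$ to zero. With $G\triangleq I+\hat D^2/\lambda^2$, call $c$ a pivot of $R$ if $[(G_{R,R})^{-1}]_{cc}\le\lambda/(2\kappa)$.

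\begin{theorem}[Sample complexity]\label{thm:sample}
Let the eigenvalues of $\Sigma^{(1)}$ and $\Sigma^{(2)}$ lie in $[1/\kappa,\kappa]$, and let Assumption~\ref{as:1} hold. Suppose that the nonzero entries of $\Delta$, and the entries named in Assumption~\ref{as:1} for $S\subseteq S_\Delta$, have modulus at least $\varepsilon$. If
\begin{equation}\label{eq:n}
n\ge C\kappa^{10}\,\frac{p_\Delta}{\varepsilon^2}\log\frac{2p}{\delta},
\end{equation}
then the following statements hold together with probability at least $1-\delta$.
\begin{enumerate}
\item The algorithm returns $\cI$. If Assumption~\ref{as:2} holds with the same margin, it also returns $\pa(i)\setminus\cI$ for all $i\in\cI$.
\item If in addition $n\ge C\kappa^4\gamma^{-4}(p_\Delta+\log(2/\delta))$, it makes at most $8\cdot4^rp_\Delta^{\,q_\gamma}$ PDE calls, where $q_\gamma\triangleq|\{i\in\cI:\gamma_i<\gamma\}|$.
\end{enumerate}
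\end{theorem}

If the targets have degree at most $d$, then $p_\Delta\le k(d+1)$. The bound stated in \cite{cite} scales as $d^4\varepsilon^{-2}\log p$, under an irrepresentability condition and bounds on row-sum norms. For bounded $\kappa$, \eqref{eq:n} is of smaller order when $k=o(d^3)$. The two sets of conditions differ, and we do not claim that \eqref{eq:n} is minimax optimal.

\subsection{Computational lower bounds}

The exponential time hypothesis (ETH) states that, for some $\eta>0$, no deterministic algorithm solves 3-SAT on $m$ variables in time $O(2^{\eta m})$. The randomized ETH states the same for bounded-error algorithms. In this subsection the input is a pair of rational covariance matrices of total bit length $L$. Algorithm~\ref{alg} only performs linear algebra on submatrices of the input, so its bit complexity is $4^kp^qL^{O(1)}$.

\begin{theorem}[Optimality of the exponents]\label{thm:lower}
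Consider algorithms that must return $\cI$ on inputs generated by a model satisfying Assumption~\ref{as:1}.
\begin{enumerate}
\item Under ETH, none runs in time $2^{o(k)}L^{O(1)}$, even if $q=0$ is promised. Nor is polynomial time possible under the promise $q=0$ and $k\le k^*(p)$, for any polynomial-time computable $k^*$ with $k^*(p)/\log p\to\infty$.
\item Under the randomized ETH, none runs in time $f(k)\,p^{o(k)}L^{O(1)}$ for any function $f$, even if $r=1$ and Assumption~\ref{as:2} are promised. Since $q\le k$, the factor $p^q$ cannot be replaced by $p^{o(q)}$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

For generic soft interventions in linear SEMs, the cost of finding the targets is exponential only in their number. The degrees of the graph and the sizes of the classes of CITE do not enter the exponent. Under ETH, $k=O(\log p)$ is the full range in which all non-degenerate instances can be solved in polynomial time.

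The results assume linearity and no latent confounding, and we report no experiments. The lower bounds are worst-case statements with exact inputs. They do not exclude a faster algorithm that succeeds only for almost all parameters or under large margins. The best base of the exponential also remains open.

\appendix
\section{Theoretical analysis}

We use the following standard fact several times. Given two positive definite matrices and an order of the nodes, regressing each variable on its predecessors produces two SEMs with those covariances. Row $j$ of $\Theta^{(e)}_{[j]}$ equals $w_j^{(e)\top}/\omega_j^{(e)}$. Consequently:
\begin{itemize}
\item[$(*)$] Node $j$ has the same weights and variance in both SEMs if and only if row $j$ of $\Delta_{[j]}$ vanishes. Its variance changes if and only if $[\Delta_{[j]}]_{jj}\neq0$.
\end{itemize}

\paragraph{Proof of Lemma~\ref{lem:marg}.}
Let $m=i_{t+1}-1$. The first $m$ equations form an SEM, so
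\[
\Phi^{(e)}\triangleq\Theta^{(e)}_{[m]}=\sum_{j\le m}w_j^{(e)}w_j^{(e)\top}/\omega_j^{(e)} .
\]
The terms of the non-targets agree in the two models, so $\Phi^{(1)}-\Phi^{(2)}=E_t$. With $Z=[m]\setminus Q$, the Schur complement formula gives
\[
\Theta_Q^{(e)}=\Phi^{(e)}_{Q,Q}-\Phi^{(e)}_{Q,Z}(\Phi^{(e)}_{Z,Z})^{-1}\Phi^{(e)}_{Z,Q}.
\]
The rows and columns of $E_t$ indexed by $Z$ vanish. Hence the second term does not depend on $e$, and $\Delta_Q=E_t$.

Taking $t=k$ gives $\Delta=\Delta_{S_\Delta}=E_k$. Each summand of $E_k$ has rank at most two, and rank one if the weights do not change. Thus $r\le k+k_w$. Finally, for $S=S_\Delta$ we have $D=\Sigma^{(1)}_{S,S}\Delta_S\Sigma^{(2)}_{S,S}$, so $\rank D=r$. \qed

\paragraph{Proof of Proposition~\ref{prop:sieve}.}
For later use, we rely only on $S_\Delta\subseteq Q(\emptyset)$ and on the following properties of the sets $Q\subseteq Q(\emptyset)$:
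\begin{itemize}
\item[(C1)] every element of $\core(Q)$ indexes a nonzero row of $\Delta_Q$;
\item[(C2)] $\cI\cap Q\subseteq\core(Q)$;
\item[(C3)] if $F_t\subseteq Q$, then $F_t\subseteq\core(Q)$.
\end{itemize}
Property (C1) holds by definition, and (C2) follows from Assumption~\ref{as:1}(a). For (C3), the targets in $F_t$ are covered by (C2). Any other node of $F_t$ is a parent of a target that lies in $Q$ together with all its parents, so Assumption~\ref{as:1}(b) applies.

By \eqref{eq:rec}, $R(T)\subseteq R(T\setminus\{c\})$ for every $c\in T$. Therefore
\begin{equation}\label{eq:mono}
T'\subseteq T\quad\Longrightarrow\quad R(T)\subseteq R(T').
\end{equation}
Induction on $|T|$ with (C2) gives
\begin{equation}\label{eq:keep}
\cI\setminus T\subseteq R(T)\qquad\text{for all }T.
\end{equation}
Since $F_t\cap T_t=\emptyset$, induction on $|T|$ with (C3) gives
\begin{equation}\label{eq:fam}
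F_t\subseteq R(T)\subseteq Q(T)\qquad\text{for all }T\subseteq T_t .
\end{equation}

We next prove $Q(T_t)\subseteq[i_{t+1}-1]$ by descending induction on $t$. It is trivial for $t=k$. Suppose it holds for $t$. Then \eqref{eq:fam} and Lemma~\ref{lem:marg} give $\Delta_{Q(T_t)}=E_t$. By (C1) and \eqref{eq:fam}, $R(T_t)=F_t$. If $t\ge1$, then $T_{t-1}=T_t\cup\{i_t\}$, and
\[
Q(T_{t-1})\subseteq R(T_t)\setminus\{i_t\}=F_t\setminus\{i_t\}\subseteq[i_t-1].
\]
This completes the induction and proves the first assertion.

If $T\supseteq\cI=T_0$, then \eqref{eq:mono} gives $R(T)\subseteq F_0=\emptyset$. Otherwise let $i_t$ be the last target outside $T$. Then $T\supseteq T_t$, so $R(T)\subseteq F_t\subseteq[i_t]$. By \eqref{eq:keep}, $i_t\in R(T)$. \qed

\paragraph{Proof of Proposition~\ref{prop:gen}.}
Suppose $w_i^{(1)}=w_i^{(2)}=w$. This vector is supported on $S_\Delta$, and $w^\top X=\epsilon_i^{(e)}$ in model $e$. Hence $(Dw)_j=0$ for $j<i$, while $(Dw)_i=\omega_i^{(2)}-\omega_i^{(1)}\ne0$. Row $i$ is therefore not a combination of the earlier rows.

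For a general target $i$, write the principal block of $D$ on $S_\Delta\cap[i]$ as
\[
\begin{pmatrix}D'&z\\ z^\top&\alpha\end{pmatrix}.
\]
None of $D'$, $z$ and $\alpha-\omega_i^{(2)}$ depends on $\omega_i^{(2)}$. If $i$ is degenerate, then $z=D'x$ and $\alpha=x^\top z$ for some $x$. Thus $\alpha=z^\top(D')^{+}z$, where $(D')^+$ is the pseudoinverse. This determines $\omega_i^{(2)}$. The last assertion follows from Fubini's theorem and a union over the targets. \qed

\paragraph{Proof of Theorem~\ref{thm:main}.}
\emph{Every output is correct.} By Proposition~\ref{prop:sieve}, $R(\emptyset)=S_\Delta$, and $R(T)=\emptyset$ if and only if $\cI\subseteq T$. When the algorithm returns, we therefore have $\cI\subseteq K$. For $c\in K$, the set $R(K\setminus\{c\})$ is then nonempty exactly when $c\in\cI$.

\emph{Each seed receives at most $r$ pivots.} If $c$ is a pivot of $R(K)$, then $R(K\cup\{c\})\subseteq R(K)\setminus\{c\}$. Hence the rank of the rows of $D$ indexed by the residual set drops by at least one. By Lemma~\ref{lem:marg}, this rank is initially at most $r$.

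\emph{A seed of size $q$ succeeds.} Let $K_0$ be the set of degenerate targets, and let $K\supseteq K_0$ with $R(K)\ne\emptyset$. By Proposition~\ref{prop:sieve}, the last element of $R(K)$ is a target outside $K$. This target is not degenerate, and all other elements of $R(K)$ precede it, so it is a pivot. Thus the loop started from $K_0$ can stop only at $R(K)=\emptyset$, whichever pivots it chooses.

\emph{Cost.} Only seeds of size $\ell\le q$ are tried, and each costs at most $2^{r+\ell}$ PDE calls, including the call for $T=\emptyset$. Moreover,
\[
\sum_{\ell\le q}\binom{p_\Delta}{\ell}2^\ell\le p_\Delta^{\,q}\sum_{\ell\ge0}\frac{2^\ell}{\ell!}<8p_\Delta^{\,q}.
\]
The call for $T=\emptyset$ is made once and costs $O(p^3)$. Every other table entry costs $O(p_\Delta^3)$, as does each of the at most $r+1\le2^r$ pivot searches per seed. Evaluating \eqref{eq:out} takes one pass over the last table. The final sentence of the theorem follows from Lemma~\ref{lem:marg} and Proposition~\ref{prop:gen}. \qed

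\paragraph{Proof of Corollary~\ref{cor:block}.}
Choose a causal order that lists first $\mathcal M$ with its ancestors, and next the remaining nodes among $\mathcal A$ and its ancestors. By closedness, $\mathcal M$ and $\mathcal M\cup\mathcal A$ are initial segments of $S_\Delta$. Regress each node of $\mathcal A$ on its predecessors in $S_\Delta$. A target keeps its original equation, since its parents are among these predecessors. For a non-target $j$, Lemma~\ref{lem:marg} shows that row $j$ of $\Delta_{S_\Delta\cap[j]}$ vanishes. By $(*)$ its equation is the same in both models, and so does not depend on the interventional variances.

Deleting the terms in $X_{\mathcal M}$ gives two SEMs on $\mathcal A$. Their covariances are the partial covariances, and their target set is $\cI\cap\mathcal A$. Their precision difference on $S\subseteq\mathcal A$ is the $S\times S$ block of $\Delta_{\mathcal M\cup S}$, so they inherit Assumption~\ref{as:1}. If $\cI\cap\mathcal A=\emptyset$, the algorithm stops correctly after one call. Otherwise apply Theorem~\ref{thm:main} and Proposition~\ref{prop:gen}, noting that the rank is at most $\min\{|\mathcal A|,2|\cI\cap\mathcal A|\}$. \qed

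\paragraph{Proof of Theorem~\ref{thm:parents}.}
Let $i=i_t$ and $j\notin\cI$. Suppose $j\in\pa(i)$. We induct on $|T|$ over $T\subseteq\cI\setminus\{i\}$. Both nodes lie in $Q(\emptyset)$. Whenever both lie in $Q(T)$, Assumption~\ref{as:2} gives $[\Delta_{Q(T)}]_{ij}\ne0$, so both lie in $R(T)$. By \eqref{eq:rec}, they then lie in every such $Q(T)$, and $j\in\hat P_i$.

Suppose $j\notin\pa(i)$, and take $T=T_t$. By Proposition~\ref{prop:sieve}, $\Delta_{Q(T)}=E_t$. Only the last summand of $E_t$ contributes to row $i$, so this row vanishes outside $\{i\}\cup\pa(i)$. Hence $j\notin\hat P_i$.

By \cite{yku}, when observational data are available, two DAGs are interventionally Markov equivalent if and only if they have the same skeleton and v-structures after a vertex $\zeta$ with edges $\zeta\to i$, $i\in\cI$, is added. The new v-structures are exactly $\zeta\to i\leftarrow j$ with $j\in\pa(i)\setminus\cI$. The MEC supplies the rest. \qed

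\paragraph{Proof of Theorem~\ref{thm:sample}.}
Write $S=S_\Delta$ and $s=p_\Delta$, and let $\|\cdot\|$ be the Euclidean or operator norm. We use three results for $n$ samples from $\mathcal N(0,\Sigma)$ with $\|\Sigma\|\le\kappa$. The constants $c_1,c_2,c_3>0$ are absolute.
\begin{itemize}
\item[(G1)] For fixed $x,y$ and $t\le n$, we have $|x^\top(\hat\Sigma-\Sigma)y|\le c_1\kappa\|x\|\|y\|\sqrt{t/n}$ with probability at least $1-2e^{-t}$ (Bernstein's inequality, \cite[Ch.~2]{versh}).
\item[(G2)] For $s+t\le n$, we have $\|\hat\Sigma_{S,S}-\Sigma_{S,S}\|\le c_1\kappa\sqrt{(s+t)/n}$ with probability at least $1-2e^{-t}$ \cite[Ch.~4]{versh}.
\item[(G3)] With probability at least $1-c_2e^{-c_3n}$, every $z$ satisfies $(z^\top\hat\Sigma z)^{1/2}\ge\frac14\|\Sigma^{1/2}z\|-9\sqrt{\kappa\log(p)/n}\,\|z\|_1$ \cite[Theorem~1]{rwy}.
\end{itemize}
We apply (G1) to $2p^2$ fixed pairs with $t=\log(12p^2/\delta)$, (G2) to both models with $t=\log(12/\delta)$, and (G3) to the first model. Under \eqref{eq:n} the total failure probability is at most $\delta$. The rest of the proof is deterministic.

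\emph{Screening.} Let $H=\Delta\Sigma^{(2)}=(\Sigma^{(1)})^{-1}\Sigma^{(2)}-I$, with columns $h_l$. Each $h_l$ is supported on $S$, and $\|h_l+e_l\|\le\kappa^2$. Since
\[
\hat\Sigma^{(1)}(h_l+e_l)-\hat\Sigma^{(2)}e_l=(\hat\Sigma^{(1)}-\Sigma^{(1)})(h_l+e_l)-(\hat\Sigma^{(2)}-\Sigma^{(2)})e_l ,
\]
(G1) shows that $h_l$ is feasible. Put $z=\hat h_l-h_l$. From $\|\hat h_l\|_1\le\|h_l\|_1$ we get $\|z\|_1\le2\|z_S\|_1\le2\sqrt s\|z\|$. Feasibility gives $\|\hat\Sigma^{(1)}z\|_\infty\le2\lambda_0$. By (G3) and \eqref{eq:n},
\[
\frac{\|z\|^2}{64\kappa}\le z^\top\hat\Sigma^{(1)}z\le4\lambda_0\sqrt s\,\|z\|,
\qquad\text{so}\qquad \|z\|\le256\kappa\lambda_0\sqrt s<\frac{\varepsilon}{2\kappa}.
\]
For $j\in S$, the vector $y=\Delta e_j$ is nonzero by Assumption~\ref{as:1}. Its nonzero entries have modulus at least $\varepsilon$, and $\Sigma^{(2)}y$ is the transpose of row $j$ of $H$. Hence
\[
\varepsilon\|y\|_1\le\|y\|^2\le\kappa\,y^\top\Sigma^{(2)}y\le\kappa\|y\|_1\max_l|H_{jl}| .
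\]
Thus $\max_l|H_{jl}|\ge\varepsilon/\kappa$ for $j\in S$, while the other rows of $H$ vanish. It follows that $Q(\emptyset)=S$.

\emph{Correctness.} Let $\eta=\max_e\|\hat\Sigma^{(e)}_{S,S}-\Sigma^{(e)}_{S,S}\|$. By (G2) and \eqref{eq:n}, $\eta\le\varepsilon/(9\kappa^2)$. For every $Q\subseteq S$ we then have $\|(\hat\Sigma^{(e)}_{Q,Q})^{-1}\|\le2\kappa$, and so $\|(\hat\Sigma^{(e)}_{Q,Q})^{-1}-\Theta_Q^{(e)}\|\le2\kappa^2\eta$. Every entry of every $\Delta_Q$ is therefore estimated with error below $\varepsilon/2$. After thresholding, zero entries are reported as zero, and entries of modulus at least $\varepsilon$ as nonzero. This gives (C1)--(C3), so Proposition~\ref{prop:sieve} holds for the computed sets. The correctness arguments of Theorems~\ref{thm:main} and~\ref{thm:parents} apply, since they do not use the pivot rule. The algorithm returns at the latest at the seed $\cI$. This proves the first statement.

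\emph{Number of pivots.} The additional bound on $n$ gives $\eta\le\lambda/4$. The empirical covariance difference on $S$ is then within $\lambda/2$ of $D$. By Weyl's inequality, $\rank\hat D\le r$ and $\|\hat D-D\|\le\lambda$. Since $\|D\|\le\kappa$ and $\lambda\le\kappa/4$,
\[
\det G\le\big(1+(\kappa+\lambda)^2/\lambda^2\big)^r\le(2\kappa/\lambda)^{2r}.
\]
Deleting an index $c$ from $R$ multiplies $\det G_{R,R}$ by $[(G_{R,R})^{-1}]_{cc}$. This factor is at most $1$ because $G\succeq I$, and at most $\lambda/(2\kappa)$ for a pivot. All principal minors of $G$ are at least $1$. Hence each seed receives at most $2r$ pivots.

\emph{Existence of pivots.} Suppose $K$ contains all targets with $\gamma_i<\gamma$, and $R=R(K)$ is nonempty. The last element $i$ of $R$ is a target with $\gamma_i\ge\gamma$. Let $y$ be the component of row $i$ of $D$ orthogonal to the earlier rows, and let $x=y/\|y\|^2$. Then $D_{R,S}x=e_i$ and $\|x\|\le1/\gamma$. With $A=\hat D_{R,S}$ we have $G_{R,R}=I+AA^\top/\lambda^2$. The ridge regression identity gives
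\[
[(G_{R,R})^{-1}]_{ii}=\min_{x'}\big\{\|e_i-Ax'\|^2+\lambda^2\|x'\|^2\big\}\le\frac{2\lambda^2}{\gamma^2}=\frac{\lambda}{2\kappa}.
\]
So $i$ is a pivot, and a seed of size $q_\gamma$ succeeds. The count in Theorem~\ref{thm:main}, with $2r$ and $q_\gamma$ in place of $r$ and $q$, proves the second statement. \qed

\paragraph{Proof of Theorem~\ref{thm:lower}, first statement.}
In \textsc{Subset Sum}, we are given positive integers $a_1,\dots,a_m,b$ and ask for $U\subseteq[m]$ with $a(U)\triangleq\sum_{l\in U}a_l=b$. The sparsification lemma \cite{ipz} reduces 3-SAT, in time $O(2^{\eta m})$ for any $\eta>0$, to formulas with linearly many clauses. The textbook reduction uses two numbers per variable and two per clause. Hence ETH implies that, for some $\eta>0$, \textsc{Subset Sum} cannot be solved in time $2^{\eta m}$ times a polynomial in the input length. The same implication holds for randomized algorithms under the randomized ETH.

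Let $X_1,\dots,X_m$ be independent, with variances $1$ in the first model and $1+a_l$ in the second. Let $X_0=\sum_lX_l+\epsilon_0$, where $\epsilon_0$ has variance $b+3$ in the first model and $3$ in the second. The input is the resulting pair of covariance matrices. If $0\in S$ and $U=[m]\setminus S$, then
\[
\Delta_S=\sum_{l\in S\setminus\{0\}}\frac{a_l}{1+a_l}\,e_le_l^\top+\tau_Uww^\top,\qquad
\tau_U=\frac1{3+|U|+b}-\frac1{3+|U|+a(U)},
\]
where $w=e_0-\sum_{l\in S\setminus\{0\}}e_l$. If $0\notin S$, only the first sum is present. Thus $[\Delta_S]_{ll}\ge\frac12-\frac13>0$ for all $l\in S\setminus\{0\}$. Row $0$ is $\tau_Uw^\top$, and $\tau_U=0$ exactly when $a(U)=b$.

If there is no solution, the generating models have every node as a target and satisfy Assumption~\ref{as:1}.

If $U$ is a solution, regress in the order $[m]\setminus U,\ 0,\ U$. By $(*)$, this gives a valid pair of SEMs with $\cI=[m]$. Assumption~\ref{as:1}(a) was checked above, and (b) concerns only the nodes $l\in U$. Every predecessor of such a node is a parent. Indeed, for $S\ni0$, the matrix $\Theta_S^{(1)}$ is diagonal plus a positive multiple of $ww^\top$, so it has no zero off-diagonal entry. A set $S\supseteq\pa(l)\cup\{l\}$ therefore omits only a proper subset $U'$ of $U$. Then $a(U')<b$ and $[\Delta_S]_{l0}=-\tau_{U'}\neq0$, as required.

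In both cases $S_\Delta$ contains all nodes, and $D$ is congruent to $\diag(a_1,\dots,a_m,-b)$. So $D$ is invertible and $q=0$. We have $k\le m+1$, and $0\notin\cI$ exactly when a solution exists. This excludes time $2^{o(k)}L^{O(1)}$. For the assertion about $k^*$, add isolated non-intervened nodes until $k^*(p)\ge m+1$. This happens at $p=2^{o(m)}$, so a polynomial-time algorithm would again contradict ETH. \qed

\medskip
The second statement needs instances with few targets.

\begin{lemma}\label{lem:gadget}
From positive integers $a_1,\dots,a_N$ and $b\le a([N])$, one can compute in polynomial time two rational covariance matrices on the nodes $x_1,y_1,\dots,x_N,y_N,o$ with the following property. If $a(U)=b$ has exactly one solution $U$, then the matrices come from a model that satisfies Assumptions~\ref{as:1} and~\ref{as:2}, with $r=1$ and $\cI=\{x_l,y_l:l\in U\}\cup\{o\}$.
\end{lemma}

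\paragraph{Proof of Lemma~\ref{lem:gadget}.}
Multiply all the given integers by $5$. Set $\bar a=a([N])$, $M=100\bar a^2$, and
\[
\Gamma=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad
g=\begin{pmatrix}M+b\\M/2\end{pmatrix},\qquad
g'=\begin{pmatrix}2M+b\\5M/2+2(\bar a-b+1)\end{pmatrix}.
\]
Let $c=g_1/g'_1\in[\frac12,1]$ and $\theta=g_2-cg'_2\le-3M/4$. Then $g-\theta e_2=cg'$.

\emph{The matrices.} Let $\Lambda$ be the $(2N+1)\times2$ matrix with rows $(1,0)$ at the nodes $x_l$, and $(0,1)$ at the nodes $y_l$ and $o$. Let $\Psi$ be block diagonal, with block $\Gamma/a_l$ on $(x_l,y_l)$ and entry $1$ at $o$. Define
\[
\Sigma^{(1)}=\Psi+\Lambda(M\Gamma)^{-1}\Lambda^\top,\qquad
v=\Lambda(M\Gamma)^{-1}g+\theta e_o,\qquad
\Sigma^{(2)}=\Sigma^{(1)}+vv^\top .
\]
Fix a set $S$ of nodes, and let $u=\Theta^{(1)}_Sv_S$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
\Delta_S=\frac{uu^\top}{1+v_S^\top u}.
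\end{equation}
So $r=1$, and it suffices to locate the zero coordinates of $u$.

Call $x_l$ or $y_l$ \emph{paired} if both lie in $S$, and \emph{lone} if it lies in $S$ without the other. Let $\mu_x$, $\mu_y$ and $\mu_{xy}$ be the sums of $a_l$ over the lone $x_l$, the lone $y_l$ and the pairs. Let $\chi=1$ if $o\in S$, and $\chi=0$ otherwise. With $\Lambda_S$ the rows of $\Lambda$ in $S$, put
\[
W=M\Gamma+\Lambda_S^\top\Psi_{S,S}^{-1}\Lambda_S=M\Gamma+\diag(\mu_x,\mu_y+\chi)+\mu_{xy}\Gamma^{-1},\qquad
\rho=W^{-1}(g-\chi\theta e_2).
\]
Note that $\|W^{-1}\|\le2/M$. We claim that $u=\Psi_{S,S}^{-1}(\Lambda_S\rho+\chi\theta e_o)$. Indeed, multiplying this vector by $\Sigma^{(1)}_{S,S}$ gives $\chi\theta e_o+\Lambda_S(M\Gamma)^{-1}(W\rho+\chi\theta e_2)=v_S$. The coordinates of $u$ are therefore
\[
\begin{array}{ccccc}
\text{lone }x_l&\text{lone }y_l&\text{paired }x_l&\text{paired }y_l&o\\[2pt]
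a_l\rho_1&a_l\rho_2&\frac43a_l(\rho_1-\rho_2/2)&\frac43a_l(\rho_2-\rho_1/2)&\rho_2+\theta .
\end{array}
\]

\emph{Case $o\notin S$.} Here $We_1=(M+\mu_x+\frac43\mu_{xy},\ \frac M2-\frac23\mu_{xy})^\top$ is within $3\bar a$ of $g$. Thus $\|\rho-e_1\|\le6\bar a/M\le0.06$, and only the coordinates of lone $y_l$ can vanish. They vanish exactly when $We_1$ is parallel to $g$, that is, when
\[
M\big(3(\mu_x-b)+8\mu_{xy}\big)+4b\mu_{xy}=0 .
\]
The first term is an integer multiple of $M$, and the second lies in $[0,M)$. So the condition is $\mu_{xy}=0$ and $\mu_x=b$.

\emph{Case $o\in S$.} Let $\phi=(1,2)^\top$, $\xi=\mu_x-b$ and $\upsilon=\mu_y+\mu_{xy}-(\bar a-b)$. Then $|\xi|,|\upsilon|\le\bar a$ and $W\phi=g'+(\xi,2\upsilon)^\top$. Thus $\|\rho/c-\phi\|\le0.06$. Together with $\theta\le-3M/4$, this shows that only the coordinates of paired $x_l$ can vanish. They vanish exactly when $W\phi$ is parallel to $g'$, that is, when
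\[
M(5\xi-8\upsilon)+4\big((\bar a-b+1)\xi-b\upsilon\big)=0 .
\]
The second term has modulus at most $8\bar a^2<M$, so both terms must vanish. The resulting linear system has determinant $8(\bar a-b+1)-5b\equiv3\pmod5$. So the condition is $\xi=\upsilon=0$.

\emph{The model.} Suppose $U$ is the unique solution, and let $V=[N]\setminus U$. Write $x_U=\{x_l:l\in U\}$, and similarly for other index sets. The equation $\mu_x=b$ says that the lone $x$-nodes are exactly $x_U$. Hence $u$ has zero coordinates only in the following cases, where $V'\subseteq V$:
\begin{itemize}
\item $S=x_U\cup y_{V'}$, with zeros exactly on $y_{V'}$;
\item $S=x_U\cup y_V\cup\{o\}\cup x_{V'}$, with zeros exactly on $x_{V'}$.
\end{itemize}
Regress in the order $x_U,\ y_V,\ o,\ x_V,\ y_U$. Every initial segment that ends in $y_V$ or $x_V$ is of one of these forms. By \eqref{eq:sm} and $(*)$, the nodes of $y_V\cup x_V$ keep their weights and variances. The coordinates in $x_U\cup\{o\}\cup y_U$ never vanish, so these nodes are the targets and Assumption~\ref{as:1}(a) holds. In both listed cases, each zero coordinate comes after every target in $S$. It is thus not a parent of such a target. By \eqref{eq:sm}, Assumption~\ref{as:2} holds, and with it Assumption~\ref{as:1}(b). \qed

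\paragraph{Proof of Theorem~\ref{thm:lower}, second statement.}
Start from a \textsc{Subset Sum} instance with $m$ numbers.

\emph{Making the solution unique.} Draw $\pi_1,\dots,\pi_m$ independently and uniformly from $[2m]$. By the isolation lemma \cite{mvv}, any fixed nonempty family of subsets of $[m]$ has a unique member of minimum $\pi$-weight with probability at least $1/2$. For each $t\in[2m^2]$, form the instance with numbers $(2m^2+1)a_l+\pi_l$ and required sum $(2m^2+1)b+t$. Its solutions are the original solutions of $\pi$-weight $t$. So if the original instance is solvable, then with probability at least $1/2$ one of the new instances has exactly one solution. We process each new instance, again writing its data as $a_l$ and $b$.

\emph{Making the solution small.} Fix an integer $h$, and split $[m]$ into $h$ groups of size at most $\lceil m/h\rceil$. For each group $j\in[h]$ and each subset $Y$ of it, including the empty one, create the number $a(Y)+P^j$. There are $N\le h2^{\lceil m/h\rceil}$ such numbers. Here $P=1+b+N+N a([m])$, and the required sum is $b+\sum_{j=1}^hP^j$. No carries occur when these numbers are added in base $P$. Hence every solution picks one number from each group, and the solutions correspond bijectively to those before the splitting.

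\emph{The reduction.} Discard the instance if its required sum exceeds the total of its numbers. Otherwise apply Lemma~\ref{lem:gadget}. This gives $p=2N+1$, and $L$ is at most $p^2$ times a polynomial in the original input length. When the solution is unique, the promises hold with $k=2h+1$, and the target set reveals the solution.

Suppose an algorithm runs in time $f(k)p^{\psi(k)}L^{O(1)}$ with $\psi(k)=o(k)$. Run it on each instance, stop it once it exceeds its time bound for $k=2h+1$, and accept only if its output yields a verified solution. For fixed $h$, this decides \textsc{Subset Sum} with one-sided error in time
\[
2^{\,m(\psi(2h+1)+O(1))/h}
\]
times a polynomial in the input length, where the $O(1)$ term does not depend on $h$. A constant number of repetitions makes the error probability less than $1/3$. For any $\eta>0$, the exponent is below $\eta m$ once $h$ is large. This contradicts the randomized ETH. \qed

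\end{document}
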